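\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Im}{\operatorname{\mathsf{Im}}}

\title[Matrix-valued mixed convolution powers]{Stable limits and a second phase transition for matrix-valued mixed free and Boolean convolution powers}
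\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be the matrix-valued law of a centered self-adjoint $d\times d$ matrix over a tracial von Neumann algebra, with finite and invertible variance. We study the double arrays $D_{N^\alpha}((\mu^{\boxplus N})^{\uplus M})$ for $\alpha>-1/2$, in the sense of convergence of matricial F-transforms. Let $\ell\in\{1,\dots,d,\infty\}$ be the Loewy length of the covariance, put $\beta=2\ell/(\ell+1)$, and let $MN^{\beta(\alpha+1/2)}\to t>0$. We prove convergence to a law which depends only on $t$ and the covariance, and which is strictly stable of index $\beta$ for both free and Boolean convolution. This holds for every $\alpha>-1/2$ if $\ell=1$ or $\mu$ is symmetric, and for $\alpha<\ell/2$ if $\mu$ is bounded. For each finite $\ell\ge2$, we give a bounded example in which the index jumps to $2-1/\ell$ when $\alpha>\ell/2$. It follows that the Belinschi--Nica semigroup started at any such bounded $\mu$ has a nontrivial limit after dilation by $t^{1/(2\ell)}$.
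\end{abstract}

\maketitle

\section{Introduction}

Many objects of free probability become tractable only when the expectation is allowed to take values in a matrix algebra. Block random matrices and joint distributions of several operators are the standard examples. The additive free convolution $\boxplus$ extends to this setting, and so does the Boolean convolution $\uplus$ of \cite{SW}. The two are linked by the Belinschi--Nica semigroup
\[
\bbB_t(\mu)=(\mu^{\boxplus(1+t)})^{\uplus\frac1{1+t}},
\]
which was introduced in \cite{BN} and extended to operator-valued laws in \cite{ABFN}.

Huang, Sakuma, Tseng and Ueda \cite{HSTU} recently considered the double array
\begin{equation}\label{eq:array}
\rho_N:=D_{N^\alpha}\left((\mu^{\boxplus N})^{\uplus M}\right),
\end{equation}
where $D_c$ is the dilation by $c$ and $\mu$ is a probability measure on $\R$ with mean zero and variance one. They proved that $\rho_N$ converges to a Cauchy distribution whenever $\alpha>-1/2$ and $MN^{\alpha+1/2}\to t>0$. In particular, $\bbB_t(\mu)$ is asymptotically Cauchy at the scale $t^{-1/2}$. So the scalar problem has one limit at small Boolean time, whatever the relative speed of $N$ and $M$.

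We ask what replaces this theorem for matrix-valued laws. Two new phenomena occur. First, the Cauchy distribution is only the first member of a sequence of stable limits, with indices $1,\frac43,\frac32,\frac85,\dots,2$. Second, the range $\alpha>-1/2$ contains a further critical exponent, beyond which the limit need not be determined by the covariance.

Let $(\calA,\tau)$ be a tracial von Neumann algebra, $\Mat_d$ the algebra of complex $d\times d$ matrices, and $\E=\mathrm{id}\otimes\tau$. Throughout, $X$ is a self-adjoint $d\times d$ matrix with entries in $L^2(\calA,\tau)$ such that
\[
\E[X]=0\qquad\text{and}\qquad \E[X^2]\text{ is invertible},
\]
and $\mu$ is its $\Mat_d$-valued law. We can write $X=\sum_{i=1}^kA_i\otimes x_i$, with Hermitian matrices $A_i$ and self-adjoint, centered, orthonormal $x_i$. The {\it covariance} of $X$ is
\[
\eta(b):=\E[XbX]=\sum_iA_ibA_i .
\]
We call $X$ {\it symmetric} if $(x_i)$ and $(-x_i)$ have the same joint distribution.

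A tuple $(B_i)$ of square matrices is {\it doubly stochastic} if $\sum_iB_iB_i^*=\sum_iB_i^*B_i=1$. The {\it length} of $\eta$ is the least integer $\ell$ with the following property: for some invertible $P$ and $Q$, the matrices $PA_iQ$ are block upper triangular with $\ell$ square diagonal blocks, and each diagonal block is a doubly stochastic tuple. If there is no such integer, then $\ell=\infty$. This number depends only on $\eta$, and when finite it is the Loewy length of a module (Lemma~\ref{lem:length}). We put
\[
\beta:=\frac{2\ell}{\ell+1},\qquad\text{with }\beta:=2\text{ if }\ell=\infty .
\]
Since the limits are in general unbounded, we describe laws by their matricial F-transforms. Convergence means pointwise convergence of these transforms; see Section~\ref{sec:transforms}.

\begin{thm}\label{thm1}
There is a law $\nu_\eta\ne\delta_0$, depending only on $\eta$, which satisfies
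\begin{equation}\label{eq:stable}
\nu_\eta^{\boxplus r}=\nu_\eta^{\uplus r}=D_{r^{1/\beta}}(\nu_\eta),\qquad r\ge1,
\end{equation}
and has the following property. Let $\alpha>-1/2$, let $N\to\infty$ through real values, and suppose that $MN^{\beta(\alpha+1/2)}\to t>0$. Then
\[
D_{N^\alpha}\left((\mu^{\boxplus N})^{\uplus M}\right)\longrightarrow\nu_\eta^{\uplus t}
\]
in each of the following cases:
\begin{enumerate}[\rm (a)]
\item $\ell=1$;
\item $X$ is symmetric;
\item $X$ is bounded and $\alpha<\ell/2$.
\end{enumerate}
\end{thm}

\begin{rem}
For $z\in\C^+$, the F-transform of $\nu_\eta$ at $z1$ is $z+\rmi(-\rmi z)^{1-\beta}w$, where $w\ge0$ is a nonzero matrix. Hence the scalar distributions of $\rho_N$ converge weakly to an average of $d$ dilates of the symmetric Boolean $\beta$-stable law, not all equal to $\delta_0$. If $d=1$, then $\ell=1$, and we recover the Cauchy limit of \cite{HSTU}. By \eqref{eq:stable}, $\nu_\eta$ is fixed by every $\bbB_t$. On $\R$, the only such fixed points are the Cauchy distributions and the point masses \cite{AH}.
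\end{rem}

The Belinschi--Nica semigroup corresponds to $\alpha=1/(2\ell)$, which is less than $\ell/2$ as soon as $\ell\ge2$. Thus its large-time behavior is determined for all bounded $X$ as above.

\begin{cor}\label{cor:BN}
If $X$ is bounded, or symmetric, or if $\ell=1$, then
\[
D_{(1+t)^{1/(2\ell)}}\left(\bbB_t(\mu)\right)\longrightarrow\nu_\eta\qquad\text{as }t\to\infty .
\]
For $\ell=\infty$, the dilation is the identity.
\end{cor}

The bound $\ell/2$ in (c) cannot be increased. In the next statement, $e_{jk}$ are the matrix units of $\Mat_\ell$, and an element of $\Mat_n\otimes\Mat_\ell$ is written as $b=\sum b_{jk}\otimes e_{jk}$.

\begin{thm}\label{thm2}
Let $2\le\ell<\infty$, $J=\sum_je_{j,\ell+1-j}$ and $\Lambda=\sum_{j<\ell}e_{j,j+1}$. Let $s$ be a standard semicircular variable and
\[
X=J\otimes s+J\Lambda\otimes(s^2-1).
\]
The covariance of $X$ has length $\ell$. If $\alpha>\ell/2$ and $MN^{(2-1/\ell)\alpha+1/2}\to t>0$, then $\rho_N$ converges to the law with F-transform
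\[
b\longmapsto b+\frac t\pi\int_\R(u^\ell-b_{11})^{-1}\,\rmd u\otimes e_{\ell\ell}.
\]
This law is Boolean strictly stable of index $2-1/\ell$.
\end{thm}

For non-symmetric $X$ with $\ell\ge2$, we do not treat unbounded $X$ or the value $\alpha=\ell/2$, and we do not classify all the limits for $\alpha>\ell/2$.

Theorem~\ref{thm1} rests on a local limit theorem at the origin for the matrix-valued free central limit theorem (Theorem~\ref{thm:local}). For symmetric $X$ with $\ell<\infty$, it implies that the spectral distribution of the normalized free sum of $N$ copies of $X$ gives mass $(c_\eta+o(1))\eps^{2/(\ell+1)}$ to $[-\eps,\eps]$, with no relation imposed between $N\to\infty$ and $\eps\to0$. Scalar local limit theorems are due to Bercovici and Voiculescu \cite{BV} and to Wang \cite{Wang}. The operator-valued Berry--Esseen bounds of \cite{BM} contain a negative power of $\eps$ and give no information at the scales $\eps\le N^{-1/2}$ needed for Corollary~\ref{cor:BN}.

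The behavior of a matrix-valued semicircular element at the origin was found by Kr\"uger and Renfrew \cite{KR} for variance profiles, and by Kargin for $\ell=1$ \cite{Kargin1} and for two coefficient matrices \cite{Kargin2}. Our treatment of the semicircular case uses the matrix form of the convex functional in \cite{AEK,KR}, and a Lyapunov--Schmidt reduction as in \cite{Kargin1}. The idea that filtrations of a module govern the asymptotics of such functionals appears in \cite{HKKP}. The main difficulty here is uniformity in $N$. The limiting equation is in general degenerate, and we control its null directions by a trace identity that holds exactly for each $N$.

The paper is organized as follows. Section~\ref{sec2} collects the analytic and algebraic tools. Section~\ref{sec3} studies the transforms near a doubly stochastic tuple. Theorems~\ref{thm1} and~\ref{thm2} are proved in Sections~\ref{sec4} and~\ref{sec5}.

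\section{Preliminaries}\label{sec2}

\subsection*{Notation}
We write $\bbH_m=\{b\in\Mat_m:\Im b>0\}$ and $\{a,b\}=ab+ba$. The trace $\Tr$ is unnormalized, and $\|\cdot\|_p$ refers to $\Tr$ or $\Tr\otimes\tau$. For a tuple $A=(A_1,\dots,A_k)$ of Hermitian matrices of any size, we put
\[
A(x)=\sum_iA_i\otimes x_i,\qquad\eta_A(b)=\sum_iA_ibA_i .
\]
A {\it congruence} replaces $A_i$ and $b$ by $cA_ic^*$ and $cbc^*$, with $c$ invertible. We denote by $\mathbf s$ a $k$-tuple of free standard semicircular variables. Limits in $N$ may be checked along arbitrary sequences, and $C$ denotes constants which may change from line to line.

\subsection{Cauchy transform and F-transform}\label{sec:transforms}
For a self-adjoint $Y$ affiliated with $\Mat_m\otimes\calA$ and $b\in\bbH_m$, set
\[
G_Y(b)=\E[(b-Y)^{-1}],\qquad F_Y(b)=G_Y(b)^{-1},\qquad h_Y(b)=F_Y(b)-b .
\]
Then $\Im G_Y<0$ and $\Im h_Y\ge0$. If $Y$ is symmetric and $E>0$, these matrices are anti-Hermitian at $b=\rmi E$. If $Y$ is bounded and centered, the Schur complement formula gives
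\begin{equation}\label{eq:schur}
h_Y(b)=V^*(Y^\perp-b)^{-1}V .
\end{equation}
Here $V$ is the restriction of $Y$ to $\C^m\otimes1$, and $Y^\perp$ is the compression of $Y$ to the orthogonal complement of this subspace in $\C^m\otimes L^2(\calA)$. In particular,
\begin{equation}\label{eq:hbounds}
\|h_Y(\rmi y)\|\le\frac{\|\E[Y^2]\|}y,\qquad\Big\|\frac{\rmd}{\rmd y}h_Y(\rmi y)\Big\|\le\frac{\|\Im h_Y(\rmi y)\|}y,
\end{equation}
and $y\Im h_Y(\rmi y)$ increases with $y$.

The law $\mu$ of $X$ is recorded by the maps $h_\mu=h_{1_n\otimes X}$ on $\bbH_{nd}$, for all levels $n\ge1$. Dilations and convolution powers are given by
\begin{equation}\label{eq:operations}
h_{D_c(\mu)}(b)=c\,h_\mu(b/c),\qquad h_{\mu^{\uplus M}}=Mh_\mu,\qquad h_{\mu^{\boxplus N}}(b)=Nh_\mu(\omega),
\end{equation}
where $\omega$ is the unique solution in $\bbH_{nd}$ of $\omega=b+(N-1)h_\mu(\omega)$; see \cite{ABFN}. We also use the word {\it law} for a pointwise limit $h$ of such transforms with $h(\rmi y)=o(y)$ as $y\to\infty$, and we define the operations on it by \eqref{eq:operations}. We write $\mu_N\to\nu$ if $h_{\mu_N}\to h_\nu$ pointwise at every level.

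\begin{lem}\label{lem:vitali}
Let $\Phi_N:\bbH_m\to\Mat_m$ be holomorphic with $\Im\Phi_N\ge0$.
\begin{enumerate}[\rm (1)]
\item Suppose that for each $E>0$ there are $b_N\to\rmi E$ such that $\Phi_N(b_N)$ has a limit $\Phi(\rmi E)$. Then $\Phi$ has a unique holomorphic extension to $\bbH_m$, and $\Phi_N\to\Phi$ locally uniformly.
\item Suppose that $\Im\Phi_N\to\Im\Phi$ pointwise, where $\Phi$ is holomorphic. If $\Phi(\rmi R)$ and $\limsup_N\|\Phi_N(\rmi R)\|$ tend to $0$ as $R\to\infty$, then $\Phi_N\to\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases, the Schwarz--Pick lemma for the functions $v^*\Phi_Nv$ shows that $(\Phi_N)$ is locally bounded, so Montel's theorem applies. In (1), all limit points agree on $\{\rmi E:E>0\}$, which is a set of uniqueness. In (2), a limit point differs from $\Phi$ by a constant, and letting $R\to\infty$ shows that the constant is zero.
\end{proof}

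The next lemma allows us to pass to congruences which degenerate in the limit.

\begin{lem}\label{lem:degenerate}
Let $H_N$ be self-adjoint $m\times m$ matrices affiliated with tracial von Neumann algebras, and let $\delta=\delta_N>0$. Suppose that $G_{H_N}(\delta b)\to\Gamma(b)$ for all $b\in\bbH_m$, and that $r\Im\Gamma(\rmi r)\to0$ as $r\downarrow0$. If matrices $T_N>0$ converge to $T\ge0$, then
\[
T_N\Im G_{H_N}(\delta T_NbT_N)\,T_N
\]
converges to a limit which depends only on $\Gamma$, $T$ and $b$.
\end{lem}

\begin{proof}
For a matrix $U>0$, put $f_U=(b-\delta^{-1}U^{-1}H_NU^{-1})^{-1}$. Then $\|f_U\|\le\|(\Im b)^{-1}\|$ and
\begin{equation}\label{eq:fU}
-U\Im G_{H_N}(\delta UbU)\,U=\delta^{-1}\E[f_U^*(\Im b)f_U].
\end{equation}
Fix $0<r<1$ and set
\[
\theta_N=r\,|\Tr\Im G_{H_N}(\rmi r\delta)|=\delta^{-1}(\Tr\otimes\tau)\Big(\frac{r^2\delta^2}{H_N^2+r^2\delta^2}\Big).
\]
Let $q$ be the spectral projection of $H_N$ for $[-r\delta,r\delta]$, and let $\hat H=H_N(1-q)+r\delta q$. Both $\|q\|_2^2$ and $\|r\delta\hat H^{-1}\|_2^2$ are at most $2\delta\theta_N$.

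Define $\hat f_U$ with $\hat H$ in place of $H_N$. The difference $f_U-\hat f_U$ is uniformly bounded, and by the resolvent identity its rank is at most that of $q$. Hence $\|f_U-\hat f_U\|_2^2\le C\delta\theta_N$. The resolvent identity also gives
\[
\hat f_U-\hat f_{U'}=\delta(\hat f_Ub-1)\big(U'\hat H^{-1}U'-U\hat H^{-1}U\big)(b\hat f_{U'}-1).
\]
Taking $U=T_N$ and $U'=T+r$, we obtain
\[
\limsup_N\delta^{-1}\|f_{T_N}-f_{T+r}\|_2^2\le Cr\,|\Tr\Im\Gamma(\rmi r)|.
\]
For $U=T+r$, the matrix \eqref{eq:fU} converges to a limit determined by $\Gamma$, $T$, $r$ and $b$. The square root of its quadratic form at a vector $v$ is $\delta^{-1/2}\|(\Im b)^{1/2}f_Uv\|_2$. The triangle inequality and $r\downarrow0$ finish the proof.
\end{proof}

\subsection{The subordination equation}
Let $p$ be a projection of trace $1/N$, free from $x=(x_i)$. We put $x^{(N)}=(\sqrt N\,px_ip)_i$, regarded as a tuple in the compressed algebra with its normalized trace. By \cite{NS}, it realizes the normalized $N$-th free convolution power of $x$. For a Hermitian tuple $A$ of size $m$ and $\omega\in\bbH_m$, define
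\begin{gather*}
\calR=\big(\omega-A(x)/\sqrt N\big)^{-1},\qquad g_N(A,\omega)=N\big((\E\calR)^{-1}-\omega\big),\\
K_N(A,\omega)=\omega-(1-1/N)\,g_N(A,\omega).
\end{gather*}
With $Y_N=A(x^{(N)})$, the last formula in \eqref{eq:operations} reads as follows. For each $b\in\bbH_m$ there is exactly one $\omega\in\bbH_m$ with $K_N(A,\omega)=b$, and
\begin{equation}\label{eq:sub}
h_{Y_N}(b)=g_N(A,\omega),\qquad G_{Y_N}(b)=\E\calR .
\end{equation}
For bounded $x$ this is the subordination theorem of \cite{ABFN}. It says that $K_N(A,\omega)=b$ if and only if $\omega=b+(1-1/N)h_{Y_N}(b)$. Both implications persist when $x$ is approximated in $L^2$ by bounded tuples, so they hold for all our $x$.

For the semicircular element $S=A(\mathbf s)$, the matrix $F_S(b)$ is the unique solution in $\bbH_m$ of
\begin{equation}\label{eq:dyson}
K_\infty(A,\omega):=\omega+\eta_A(\omega^{-1})=b ;
\end{equation}
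see \cite{HRS}. In particular, $h_S=-\eta_A(G_S)$. All these equations are covariant under congruences.

\begin{lem}\label{lem:K}
\begin{enumerate}[\rm (1)]
\item $K_N\to K_\infty$ in $C^2$ on compact sets of pairs $(A,\omega)$. If $x$ is bounded, then in the same sense
\[
K_N=K_\infty+N^{-1/2}\sum_{i,j,l}\tau(x_ix_jx_l)A_i\omega^{-1}A_j\omega^{-1}A_l+O(N^{-1}).
\]
\item For every $\xi\in\Mat_m$,
\begin{equation}\label{eq:ward}
\Tr\big(\E[\calR]\,\{\xi,K_N(A,\omega)\}\big)=2\Tr\xi+\sqrt N\sum_i\Tr\big(\{\xi,A_i\}\,\E[x_i\calR]\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $e_N=N(\omega\E[\calR]\omega-\omega)=\E[A(x)\calR A(x)]$. Then
\[
g_N=-(1+e_N\omega^{-1}/N)^{-1}e_N .
\]
The function $e_N$ and its first derivative in $A$ vanish at $A=0$. Its second derivative in a Hermitian direction $B$ is $2\omega\E[\calR B(x)\calR B(x)\calR]\omega$. On compact sets, $\calR$ is uniformly bounded and $\|\calR-\omega^{-1}\|_2=O(N^{-1/2})$. Since $B(x)\in L^2$, the second derivative converges uniformly to $2\eta_B(\omega^{-1})$. Derivatives in $\omega$ are controlled by Cauchy's estimates. For bounded $x$, expand $\calR$ in a Neumann series.

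(2) By traciality, $(\Tr\otimes\tau)(\calR\{\xi,\omega-A(x)/\sqrt N\})=2\Tr\xi$. Combine this with $K_N=N\omega-(N-1)(\E\calR)^{-1}$.
\end{proof}

Taking $\omega=F_S(b)$ in \eqref{eq:sub} and applying Lemma~\ref{lem:vitali}(1), we recover the central limit theorem $G_{Y_N}\to G_S$. We also need a version of $h_S=-\eta_A(G_S)$ which is uniform in $b$.

\begin{lem}\label{lem:imag}
Suppose that $x$ is bounded and $b\in\bbH_m$, or that $x$ is symmetric and $b=\rmi E$ with $E>0$. As $N\to\infty$, uniformly in $A$ and $b$,
\[
\big\|\Im h_{Y_N}(b)+\eta_A(\Im G_{Y_N}(b))\big\|\le o(1)\big(\|\Im b\|+\|\Im h_{Y_N}(b)\|\big).
\]
\end{lem}

\begin{proof}
Let $K_N(A,\omega)=b$. It suffices to show that the matrix on the left lies between $-o(1)\Im\omega$ and $o(1)\Im\omega$. This assertion is invariant under congruences, so we assume $\Im\omega=1$. Then $\Im g_N\le N/(N-1)$.

{\bf The bounded case.} Put $T_i=\omega^{-1}A_i$ and $Y=A(x)$, and let $V$ and $Y^\perp$ be as in \eqref{eq:schur}. With $\zeta=(\omega-Y^\perp/\sqrt N)^{-1}V$, we have $\Im g_N=\zeta^*\zeta$, so $\zeta$ is bounded. Moreover,
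\[
\omega^{-1}V=\zeta-N^{-1/2}\omega^{-1}Y^\perp\zeta .
\]
If $a=\|\sum_iT_i^*T_i\|^{1/2}$, then $\|\omega^{-1}V\|=a$ and $\|\omega^{-1}Y^\perp\|\le Ca$. Hence $a$ is bounded for large $N$, and $\Im g_N=\sum_iT_i^*T_i+O(N^{-1/2})$. On the other hand, $\calR=(1-N^{-1/2}\sum_iT_i\otimes x_i)^{-1}\omega^{-1}$. Therefore
\[
-\eta_A(\Im\E\calR)=\eta_A(\E[\calR^*\calR])=\sum_iT_i^*T_i+O(N^{-1/2}).
\]

{\bf The symmetric case.} Now $\omega=\rmi$, and
\[
\E[(1+Y^2/N)^{-1}]=\rmi\E\calR=(1+\Im g_N/N)^{-1}\ge1-1/N .
\]
That is, $\E[Y^2(1+Y^2/N)^{-1}]\le1$. This inequality persists when $A$ is multiplied by a number in $(0,1)$. If $A$ were unbounded along a sequence $N\to\infty$, we could rescale it so that $\|\sum_iA_i^2\|=2$, pass to a limit, and obtain the contradiction $\sum_iA_i^2\le1$. So $A$ is bounded. Lemma~\ref{lem:K}(1) now gives $g_N=\rmi\eta_A(1)+o(1)$ and $\E\calR=-\rmi+o(1)$.
\end{proof}

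\subsection{The length of a covariance}
For a subspace $U\subset\C^d$, put $U'=\sum_iA_iU$. The tuple $A$ is {\it full} if $\dim U'\ge\dim U$ for all $U$, and $U$ is {\it tight} if equality holds. The {\it inner rank} of $A$ is the least $r$ such that $A(x)$, as a matrix of non-commutative polynomials, is a product of a $d\times r$ and an $r\times d$ matrix. We use three known results.

\begin{prop}\label{prop:known}
\begin{enumerate}[\rm (1)]
\item $A$ is full if and only if its inner rank is $d$, if and only if $A(Z)=\sum_iA_i\otimes Z_i$ is invertible for some square matrices $Z_i$ \cite{GGOW}.
\item If a full tuple $(B_i)$ of square matrices has no proper nonzero tight subspace, then $(PB_iQ)$ is doubly stochastic for some invertible $P$ and $Q$ \cite{Gurvits}.
\item The kernel projection of $A(\mathbf s)$ has trace $d-r$ with respect to $\Tr\otimes\tau$, where $r$ is the inner rank of $A$ \cite{MSY}.
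\end{enumerate}
\end{prop}

If $P$ and $Q$ are orthogonal projections with $B_iP=QB_iP$ for all $i$, then expanding the square gives
\begin{equation}\label{eq:flux}
\sum_i\|QB_i-B_iP\|_2^2=\Tr\Big(Q\sum_iB_iB_i^*\Big)-\Tr\Big(P\sum_iB_i^*B_i\Big).
\end{equation}
For a full tuple $A$, fix $Z$ as in Proposition~\ref{prop:known}(1), and write $A(Z)^{-1}=\sum C_{pq}\otimes e_{pq}$. Let $\mathfrak A\subset\Mat_d$ be the unital algebra generated by the matrices $C_{pq}A_i$, and let $\mathfrak r$ be its Jacobson radical.

\begin{lem}\label{lem:length}
The length $\ell$ is finite if and only if $A$ is full. In this case, the $\mathfrak A$-submodules of $\C^d$ are the tight subspaces, and $\ell$ is the least integer with $\mathfrak r^\ell=0$.
\end{lem}

\begin{proof}
By \eqref{eq:flux}, a doubly stochastic tuple is full, and the orthogonal complement of each of its tight subspaces is tight. Since a block triangular tuple with full diagonal blocks is full, $\ell<\infty$ implies that $A$ is full.

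Assume now that $A$ is full, and let $n$ be the size of $Z$. If $U$ is tight, then $A(Z)$ maps $U\otimes\C^n$ onto $U'\otimes\C^n$. So $C_{pq}U'\subset U$, and $U$ is a submodule. Conversely, if $U$ is a submodule, then $A(Z)^{-1}$ maps $U'\otimes\C^n$ into $U\otimes\C^n$, and $U$ is tight.

Block triangular forms of $A$ thus correspond to chains of submodules. For submodules $U_1\subset U_2$, consider the induced tuple from $U_2/U_1$ to $U_2'/U_1'$. If it is doubly stochastic in some bases, then each submodule of $U_2/U_1$ has a complement, so $U_2/U_1$ is semisimple. Conversely, the map $U\mapsto U'$ preserves sums and dimensions of submodules. So if $U_2/U_1$ is semisimple, the induced tuple is a direct sum of tuples to which Proposition~\ref{prop:known}(2) applies. Hence $\ell$ is the least length of a chain from $0$ to $\C^d$ with semisimple quotients, which is the nilpotency index of $\mathfrak r$.
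\end{proof}

\section{Scaling near a doubly stochastic tuple}\label{sec3}

In this section $\ell<\infty$. Let $B_i=PA_iQ$ be a triangular form as in the definition of $\ell$. For $\lambda\in\R$, let $B_i^\lambda$ be obtained by multiplying the $(j,j')$ block of $B_i$ by $\lambda^{j'-j}$, for $j\le j'$. Put
\[
A_i^\lambda=\begin{pmatrix}0&B_i^\lambda\\(B_i^\lambda)^*&0\end{pmatrix},\qquad
\Delta_\rho=\bigoplus_{j=1}^\ell\rho^{\frac{\ell+1}2-j}\oplus\bigoplus_{j=1}^\ell\rho^{j-\frac{\ell+1}2}\quad(\rho>0),
\]
and $\eta_\lambda=\eta_{A^\lambda}$. Then
\begin{equation}\label{eq:grading}
A^{\lambda\rho}=\Delta_\rho A^\lambda\Delta_\rho,\qquad\det\Delta_\rho=1,\qquad\eta_0(1)=1,
\end{equation}
and $A^1$ is congruent to $A\oplus(-A)$. Propositions~\ref{prop:analytic} and~\ref{prop:graded} use only the existence of the triangular form, so they apply to $1_n\otimes A$ as well.

\begin{prop}\label{prop:analytic}
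For $E>0$, the function $W(\lambda)=\rmi G_{A^\lambda(\mathbf s)}(\rmi\lambda^2E)$ extends analytically to $\lambda=0$. Its value $W_E=W(0)$ is positive definite and satisfies $\eta_0(W_E)=W_E^{-1}$. Moreover, $rW_{r1}\to0$ as $r\downarrow0$.
\end{prop}

\begin{proof}
For $W>0$, put
\[
I_\lambda(W)=\tfrac12\Tr(W\eta_\lambda(W))-\log\det W .
\]
Along a curve $u\mapsto ge^{uZ}g^*$ with $Z$ Hermitian, $I_\lambda$ is an affine function plus a positive combination of exponentials, as one sees by diagonalizing $Z$. So $I_\lambda$ is convex along these curves. For $Z\ne0$, the function $\Tr(EW)$ is strictly convex along them. By \eqref{eq:dyson}, $W(\lambda)^{-1}=\lambda^2E+\eta_\lambda(W(\lambda))$. Hence, for $\lambda\ne0$, $W(\lambda)$ is the minimizer and the only critical point of
\[
f_\lambda(W)=I_\lambda(W)+\lambda^2\Tr(EW).
\]

Let $I_*=I_0(1)$. The block structure gives $I_\lambda(1)=I_*+O(\lambda^2)$, and convexity gives
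\[
I_\lambda(e^Z)\ge I_\lambda(1)+\Tr\big((\eta_\lambda(1)-1)Z\big).
\]
By \eqref{eq:grading}, for fixed $\lambda$ and $W$ we have, as $\rho\downarrow0$,
\[
I_\lambda(W)=I_{\lambda\rho}(\Delta_\rho^{-1}W\Delta_\rho^{-1})\ge I_*-O(\rho\log(1/\rho)).
\]
Thus $I_\lambda\ge I_*$ for all real $\lambda$. Comparing $W(\lambda)$ with $\Delta_\rho^2$, we get, for $0<|\lambda|\le1$ and $0<\rho\le1$,
\begin{equation}\label{eq:test}
\lambda^{-2}\big(I_\lambda(W(\lambda))-I_*\big)+\Tr(EW(\lambda))\le C\rho^2+\Tr(E\Delta_\rho^2).
\end{equation}
It follows that $W(\lambda)$ is bounded and that its determinant is bounded below. Let $W_E>0$ be its limit along a sequence $\lambda_j\to0$. Then $I_0(W_E)=I_*$ and $\eta_0(W_E)=W_E^{-1}$.

Apply the congruence by $W_E^{1/2}$, so that $W_E=1$. We still have $\eta_0(1)=1$ and $f_\lambda\ge I_0(1)$. Since
\[
\Tr\big(Z^*(Z+\eta_0(Z))\big)=\tfrac12\sum_i\|\{Z,A_i^0\}\|_2^2,
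\]
the self-adjoint operator $\mathrm{id}+\eta_0$ is nonnegative, with kernel
\begin{equation}\label{eq:kernel}
\calZ=\{\xi:\{\xi,A_i^0\}=0\text{ for all }i\}.
\end{equation}
This space is closed under adjoints. Its elements are traceless, because $\Tr\xi=\Tr\eta_0(\xi)=-\Tr\xi$.

Near $1$, use the coordinates $W=e^\xi e^Ze^\xi$ with Hermitian $\xi\in\calZ$ and $Z\in\calZ^\perp$. The function $f_0$ does not depend on $\xi$, and it has a nondegenerate minimum at $Z=0$. Solve $\partial_Zf_\lambda=0$ for $Z$ as an analytic function of $(\xi,\lambda)$, and substitute the result in $f_\lambda$. The function so obtained is at least $I_0(1)$, with equality for $\lambda=0$. Hence it equals $I_0(1)+\lambda^2\phi(\xi,\lambda)$ with $\phi$ analytic.

The points $W(\lambda_j)$ give critical points $\xi_j\to0$ of $\phi(\cdot,\lambda_j)$. By the convexity noted above, the Hessian of $f_{\lambda_j}$ at its critical point is at least $c\lambda_j^2$, with $c>0$. So $0$ is a critical point of $\phi(\cdot,0)$ with positive definite Hessian. The implicit function theorem gives an analytic branch of critical points of $f_\lambda$ near $\lambda=0$, and by uniqueness this branch is $W(\lambda)$.

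Finally, \eqref{eq:test} gives $r\Tr W_{r1}\le C\rho^2+r\Tr\Delta_\rho^2$. Let $r\downarrow0$ and then $\rho\downarrow0$.
\end{proof}

We now replace $\mathbf s$ by $x^{(N)}$. The difference $K_N-K_\infty$ may be much larger than $\lambda^2$, so it cannot be treated as an error term.

\begin{prop}\label{prop:graded}
There is a holomorphic map $\Gamma$ on $\bbH_{2d}$ with $\Gamma(\rmi E)=-\rmi W_E$ and the following property. Let $0<\lambda=\lambda_N\to0$. Suppose that $\ell=1$, or that $x$ is symmetric, or that $x$ is bounded and $\lambda\sqrt N\to\infty$. Then
\[
G_{A^\lambda(x^{(N)})}(\lambda^2b)\to\Gamma(b),\qquad b\in\bbH_{2d}.
\]
\end{prop}

\begin{proof}
Fix $E>0$ and apply the congruence by $W_E^{1/2}$. Let $\calZ$ be as in \eqref{eq:kernel}. The analytic function $\omega(u)=\rmi W(u)^{-1}$ satisfies
\begin{equation}\label{eq:curve}
\omega(0)=\rmi,\qquad K_\infty(A^u,\omega(u))=\rmi u^2E .
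\end{equation}

{\bf An exact solution at $\lambda=0$.} The derivative of $K_\infty(A^0,\cdot)$ at $\rmi$ is $\mathrm{id}+\eta_0$, which is invertible on $\calZ^\perp$. By Lemma~\ref{lem:K}(1) and the inverse function theorem, for large $N$ there is a unique $\omega_N\in\rmi+\calZ^\perp$ near $\rmi$ such that $\zeta:=K_N(A^0,\omega_N)$ belongs to $\calZ$. We have $\omega_N\to\rmi$, at the rate $O(N^{-1/2})$ if $x$ is bounded.

Take $\xi=\zeta^*$ in \eqref{eq:ward}. The right-hand side vanishes, so
\[
\Tr\big(\E[\calR](\zeta^*\zeta+\zeta\zeta^*)\big)=0 .
\]
Since $\Im\E\calR<0$, we conclude that $K_N(A^0,\omega_N)=0$.

{\bf The first order term.} For matrices $Z_N\to0$ to be chosen, put
\[
v_N(u)=K_N\big(A^u,\ \omega(u)+\omega_N-\rmi+uZ_N\big).
\]
Then $v_N(0)=0$. By \eqref{eq:curve} and Lemma~\ref{lem:K}(1), $v_N(u)\to\rmi u^2E$ in $C^2$ near $u=0$. We claim that $Z_N$ can be chosen so that
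\begin{equation}\label{eq:first}
v_N'(0)=o(\lambda).
\end{equation}
If $\ell=1$, then $A^u$ is constant and $\omega(u)$ is even, so $Z_N=0$ gives $v_N'(0)=0$. If $x$ is bounded and $\lambda\sqrt N\to\infty$, then $Z_N=0$ gives $v_N'(0)=O(N^{-1/2})=o(\lambda)$.

Suppose that $x$ is symmetric. Let $\calZ'$ be the commutant of $\calZ$, and write $\calR(x)$ for the resolvent at $(A^0,\omega)$. For $\omega\in\calZ'$ and $\xi\in\calZ$, we have $\xi\calR(x)=\calR(-x)\xi$. Consequently,
\begin{equation}\label{eq:sym}
\E\calR\in\calZ'\qquad\text{and}\qquad\{\xi,\E[x_i\calR]\}=0 .
\end{equation}
So $K_N(A^0,\cdot)$ preserves $\calZ'$. The orthogonal projection onto $\calZ^\perp$ preserves $\calZ'$ too, because it is a polynomial in $\eta_0$. The inverse function theorem can therefore be applied inside $\calZ'$, and uniqueness gives $\omega_N\in\calZ'$.

Choose $Z_N\in\calZ^\perp$ so that $v_N'(0)\in\calZ$. This is a linear equation whose operator tends to $(\mathrm{id}+\eta_0)|_{\calZ^\perp}$ and whose right-hand side tends to zero. Thus $Z_N\to0$. Differentiate \eqref{eq:ward} at $u=0$ along the curve which defines $v_N$, with $\xi\in\calZ$. Using $v_N(0)=0$, $\{\xi,A_i^0\}=0$ and \eqref{eq:sym}, we get
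\[
\Tr\big(\E[\calR]\{\xi,v_N'(0)\}\big)=\sqrt N\sum_i\Tr\Big(\frac{\rmd A_i^u}{\rmd u}\Big|_{u=0}\{\xi,\E[x_i\calR]\}\Big)=0 .
\]
The choice $\xi=v_N'(0)^*$ gives $v_N'(0)=0$. This proves \eqref{eq:first}.

{\bf Conclusion.} By Taylor's formula, $b_N:=\lambda^{-2}v_N(\lambda)\to\rmi E$. In particular, $v_N(\lambda)\in\bbH_{2d}$ for large $N$. So \eqref{eq:sub} applies and gives $G_{A^\lambda(x^{(N)})}(\lambda^2b_N)\to-\rmi$. Undo the congruence and apply Lemma~\ref{lem:vitali}(1).
\end{proof}

The minimality of $\ell$ enters through the following lower bound.

\begin{prop}\label{prop:lower}
There is $c>0$ such that $\|G_{A(\mathbf s)}(\rmi\eps)\|\ge c\,\eps^{1-\beta}$ for $0<\eps\le1$.
\end{prop}

\begin{proof}
Put $W=\rmi G_{A(\mathbf s)}(\rmi\eps)$, $g=W^{1/2}$ and $\delta=\eps\|W\|$. As before, $W$ minimizes $\frac12\Tr(W\eta(W))-\log\det W+\eps\Tr W$. Comparison with the identity matrix shows that $\det W$ is bounded below. From $W^{-1}=\eps+\eta(W)$ we then get $\|g\|\|g^{-1}\|\le C\|W\|$.

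The tuple $\tilde A_i=gA_ig$ satisfies $\sum_i\tilde A_i^2=1-\eps W$. So $\tilde A(Z)$ is bounded. Its determinant is bounded away from zero, so its inverse is bounded as well.

Let $U$ be tight, and let $P$ and $Q$ be the orthogonal projections onto $g^{-1}U$ and $gU'$. By \eqref{eq:flux}, $Q\tilde A_i-\tilde A_iP=O(\sqrt\delta)$. Hence also
\[
\tilde A(Z)^{-1}(Q\otimes1)-(P\otimes1)\tilde A(Z)^{-1}=O(\sqrt\delta).
\]
The blocks of $\tilde A(Z)^{-1}$ are $g^{-1}C_{pq}g^{-1}$. Therefore, for each fixed $a\in\mathfrak A$, the matrix $\tilde a=g^{-1}ag$ is bounded and $[P,\tilde a]=O(\sqrt\delta)$.

Let $P_j$ be the projection onto $g^{-1}\mathfrak r^j\C^d$. If $a\in\mathfrak r$, then
\[
\tilde a(P_j-P_{j+1})=P_{j+1}\tilde a(P_j-P_{j+1})=[P_{j+1},\tilde a](P_j-P_{j+1}).
\]
Summing over $j$ gives $\tilde a=O(\sqrt\delta)$. By Lemma~\ref{lem:length}, some product of $\ell-1$ elements of $\mathfrak r$ is nonzero, the empty product being $1$. Its norm is at most $C\|g\|\|g^{-1}\|\delta^{(\ell-1)/2}$. Thus $1\le C\|W\|(\eps\|W\|)^{(\ell-1)/2}$, which is the claim.
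\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec4}

Let $X_N=A(x^{(N)})$ and $S=A(\mathbf s)$. We write $G_N$ and $h_N$ for the transforms of $X_N$, and $\sigma_N$ for its spectral distribution with respect to the normalized trace. With $\eps=N^{-\alpha-1/2}$, formulas \eqref{eq:array} and \eqref{eq:operations} give
\begin{equation}\label{eq:rho}
h_{\rho_N}(b)=M\eps^{-1}h_N(\eps b).
\end{equation}
So the main step is the following local limit theorem.

\begin{thm}\label{thm:local}
The limit $h_\eta(b)=\lim_{\eps\downarrow0}\eps^{\beta-1}h_S(\eps b)$ exists at every level, and $h_\eta(\rmi)\ne0$. Let $0<\eps=\eps_N\to0$, and assume one of the following:
\begin{enumerate}[\rm (a)]
\item $\ell=1$;
\item $X$ is symmetric;
\item $X$ is bounded, and either $\ell=\infty$ or $\eps N^{(\ell+1)/2}\to\infty$.
\end{enumerate}
Then $\eps^{\beta-1}h_N(\eps b)\to h_\eta(b)$ at every level. If also $\ell<\infty$, then
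\[
\sigma_N([-\eps,\eps])\sim c_\eta\,\eps^{2/(\ell+1)},
\]
where $c_\eta>0$ depends only on $\eta$.
\end{thm}

\begin{proof}
The arguments for convergence are the same at each level, and we suppress the level in the notation. We first show that
\begin{equation}\label{eq:imG}
\lim_N\eps^{\beta-1}\Im G_N(\eps b)\ \text{ exists and is independent of $x$ and of $(\eps_N)$.}
\end{equation}

{\bf The case $\ell<\infty$.} Put $\lambda=\eps^{1/(\ell+1)}$ and $T_N=\lambda^{(\ell-1)/2}\Delta_\lambda$. The matrices $T_N$ converge to a projection. By \eqref{eq:grading},
\begin{equation}\label{eq:rescale}
\eps^{\beta-1}G_{A^1(x^{(N)})}(\eps b)=T_N\,G_{A^\lambda(x^{(N)})}(\lambda^2T_NbT_N)\,T_N .
\end{equation}
Propositions~\ref{prop:analytic} and~\ref{prop:graded} verify the hypotheses of Lemma~\ref{lem:degenerate}, with $\delta=\lambda^2$. Since a fixed congruence takes $A^1(x^{(N)})$ to $X_N\oplus(-X_N)$, we obtain \eqref{eq:imG}.

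{\bf The case $\ell=\infty$.} The factorization which defines the inner rank can be evaluated at $x^{(N)}$. By Proposition~\ref{prop:known}(3), the kernel of $X_N$ thus has at least the trace of the kernel of $S$. Let $q$ be the spectral projection of $X_N$ for $[-r,r]\setminus\{0\}$. The central limit theorem now gives
\[
\lim_{r\downarrow0}\limsup_N\|q\|_1=0 .
\]
Let $\hat X=X_N(1-q)$, and let $\hat p$ be its kernel projection. For each $y>0$, replacing $X_N$ by $\hat X$ changes $(b-X_N/y)^{-1}$ by at most $C\|q\|_1$ in $L^1$. For small $y/r$, the Schur complement formula gives
\[
(b-\hat X/y)^{-1}=\hat p(\hat pb\hat p)^{-1}\hat p+O(y/r).
\]
Applying this with $y=\eps$ and with $y=r^2$, we get
\[
\lim_{r\downarrow0}\limsup_N\|\eps G_N(\eps b)-r^2G_N(r^2b)\|=0 .
\]
Since $G_N(r^2b)\to G_S(r^2b)$, this proves \eqref{eq:imG}.

{\bf The limit.} The tuple $x=\mathbf s$ is symmetric and has $G_N=G_S$. As $G_S(\rmi E)$ is anti-Hermitian, \eqref{eq:imG} and Lemma~\ref{lem:vitali}(1) show that
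\[
G_\eta(b):=\lim_{\eps\downarrow0}\eps^{\beta-1}G_S(\eps b)
\]
exists, locally uniformly. The limit in \eqref{eq:imG} is $\Im G_\eta(b)$, and $h_\eta=-\eta(G_\eta)$. Both maps are homogeneous of degree $1-\beta$.

The positive matrix $\rmi G_\eta(\rmi)$ is nonzero. For $\ell<\infty$ this follows from Proposition~\ref{prop:lower}. For $\ell=\infty$, it is the expectation of the kernel projection of $S$, which is nonzero by Lemma~\ref{lem:length} and Proposition~\ref{prop:known}. Since $\Tr\eta(W)=\Tr(W\eta(1))$ and $\eta(1)>0$, we get $h_\eta(\rmi)\ne0$.

{\bf Convergence of $h_N$.} If $\ell=1$, then $T_N=1$ in \eqref{eq:rescale}, and Proposition~\ref{prop:graded} gives $G_N(\eps b)\to G_\eta(b)$. We have $\Im G_\eta<0$ at $b=\rmi$, hence everywhere by the maximum principle. So $h_N(\eps b)\to G_\eta(b)^{-1}=h_\eta(b)$.

Let $\ell\ge2$ and $\Phi_N(b)=\eps^{\beta-1}h_N(\eps b)$. By \eqref{eq:imG} and Lemma~\ref{lem:imag}, $\Im\Phi_N(b)\to\Im h_\eta(b)$. This holds for $b=\rmi E$ in case (b), and for all $b$ in case (c). In case (b), $\Phi_N(\rmi E)$ is anti-Hermitian, and Lemma~\ref{lem:vitali}(1) applies.

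In case (c), we claim that for large $N$
\begin{equation}\label{eq:decay}
\|h_N(\rmi y)\|\le Cy^{1-\beta},\qquad\eps\le y\le1 .
\end{equation}
For $\ell=\infty$ this is \eqref{eq:hbounds}. For $\ell<\infty$, every sequence $y_N\ge\eps_N$ tending to zero also satisfies (c), and \eqref{eq:hbounds} covers sequences bounded away from zero. Hence \eqref{eq:decay} holds with $\Im h_N$ in place of $h_N$. Since $\beta>1$, integrating the derivative bound in \eqref{eq:hbounds} from $y$ to $1$ proves the claim. Thus $\limsup_N\|\Phi_N(\rmi R)\|\le CR^{1-\beta}$ for $R\ge1$, and Lemma~\ref{lem:vitali}(2) applies.

{\bf The spectral distribution.} Let $\ell<\infty$. Taking traces in \eqref{eq:imG}, we obtain
\[
\int_\R\frac y{u^2+y^2}\,\eps^{\beta-2}D_{1/\eps}(\sigma_N)(\rmd u)\to c\,y^{1-\beta},\qquad y>0,
\]
with $c>0$. By the continuity theorem for Stieltjes transforms in the variable $u^2$, the symmetrizations of $\eps^{\beta-2}D_{1/\eps}(\sigma_N)$ converge vaguely to a positive multiple of $|u|^{1-\beta}\rmd u$. Evaluate on $[-1,1]$, and note that $2-\beta=2/(\ell+1)$.
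\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\nu_\eta$ be the law with transform $h_\eta$. We have $M\eps^{-\beta}\to t$. For finite $\ell$, the condition $\eps N^{(\ell+1)/2}\to\infty$ is equivalent to $\alpha<\ell/2$. So the convergence follows from \eqref{eq:rho} and Theorem~\ref{thm:local}.

The homogeneity of $h_\eta$ gives the second equality in \eqref{eq:stable}. For the first, uniqueness in \eqref{eq:dyson} shows that
\[
h_S\Big(\frac{b+uh_S(b)}{\sqrt{1-u}}\Big)=\sqrt{1-u}\;h_S(b),\qquad0\le u<1 .
\]
Replace $b$ by $\eps b$, take $u=(r-1)\eps^\beta$, multiply by $\eps^{\beta-1}$, and let $\eps\downarrow0$. The result is
\[
h_\eta\big(b+(r-1)h_\eta(b)\big)=h_\eta(b).
\]
Thus $\omega=b+(r-1)h_\eta(b)$ solves the equation in \eqref{eq:operations}, and $\nu_\eta^{\boxplus r}=\nu_\eta^{\uplus r}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BN}]
Take $N=1+t$, $M=1/N$ and $\alpha=1/(2\ell)$. Then $\beta(\alpha+1/2)=1$, and $\alpha<\ell/2$ unless $\ell=1$. So Theorem~\ref{thm1} applies in all the stated cases.
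\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec5}

Here $A=(J,J\Lambda)$ and $x=(s,s^2-1)$. The pair $x$ is centered and orthonormal, and $\tau(x_1^2x_2)=1$. With $Z=(1,0)$, the algebra $\mathfrak A$ is $\C[\Lambda]$, so the length is $\ell$ by Lemma~\ref{lem:length}. At level $n$, we write $J$, $\Lambda$ and $e_{jk}$ for their tensor products with $1_n$.

Let $\eps=\eps_N>0$ satisfy $\eps N^{(\ell+1)/2}\to0$, and put
\[
\lambda=(\sqrt N\eps)^{1/\ell},\qquad\delta=\lambda N^{-1/2},\qquad H_N=J\otimes x_1^{(N)}+\lambda J\Lambda\otimes x_2^{(N)} .
\]
Then $\lambda\sqrt N\to0$, that is, $\lambda^2=o(\delta)$. With $T_N=\operatorname{diag}(1,\lambda,\dots,\lambda^{\ell-1})\to e_{11}$, we have
\begin{equation}\label{eq:rescale2}
\lambda^{\ell-1}G_N(\eps b)=T_N\,G_{H_N}(\delta T_NbT_N)\,T_N .
\end{equation}
We show that, at the scale $\delta$, the second summand of $H_N$ acts as the constant matrix $-\delta J\Lambda$.

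{\bf Comparison with a shifted semicircular element.} Let $A^\circ=(J,0)$. Its covariance has length one. Let $G^\circ$ be the corresponding limit $G_\eta$ from Section~\ref{sec4}. Fix $b$, and define $\omega_N$ by
\[
K_N(A^\circ,\omega_N)=\delta(b+J\Lambda).
\]
By case (a) of Theorem~\ref{thm:local}, $\omega_N\to\omega:=G^\circ(b+J\Lambda)^{-1}$, and $\Im\omega>0$. Since $K_\infty(A^\circ,\omega)=0$, the matrix $U=\omega^{-1}J$ satisfies $U^2=-1$.

Now replace $\omega_N$ by $\omega_N+\delta J\Lambda$, and $A^\circ$ by $(J,\lambda J\Lambda)$. By Lemma~\ref{lem:K}(1), the first change adds $\delta J(\Lambda-U\Lambda U)+o(\delta)$ to $K_N$. The second adds
\[
\delta J(\Lambda U^2+U\Lambda U+U^2\Lambda)+o(\delta)+O(\lambda^2+\lambda/N).
\]
The sum is $-\delta J\Lambda+o(\delta)$, so the new value of $K_N$ is $\delta(b+o(1))$. By \eqref{eq:sub} and Lemma~\ref{lem:vitali}(1),
\[
G_{H_N}(\delta b)\to\Gamma(b):=G^\circ(b+J\Lambda).
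\]
By the definition of $G^\circ$, the same limit holds for $H_N'=J\otimes s-\delta J\Lambda$.

{\bf Computation of the limit.} We have
\[
\delta(H_N')^{-1}=\sum_{j=1}^\ell\Lambda^{j-1}J\otimes(\delta/s)^j .
\]
The density of $s$ is bounded and equals $1/\pi$ at the origin. Substituting $s=\delta u$, we obtain
\[
r\,|\Tr\Im\Gamma(\rmi r)|\le C\int_\R\min\big\{1,\,r^2(u^{-2}+u^{-2\ell})\big\}\,\rmd u,
\]
which tends to $0$ with $r$. So Lemma~\ref{lem:degenerate} applies to both $H_N$ and $H_N'$, and gives the same limit.

For $H_N'$ we may let the congruence matrices tend to $e_{11}$ as fast as we wish. Since $e_{11}\delta(H_N')^{-1}e_{11}=e_{11}\otimes(\delta/s)^\ell$, the same substitution identifies the limit. By \eqref{eq:rescale2},
\[
\lambda^{\ell-1}\Im G_N(\eps b)\to\Im\frac1\pi\int_\R(b_{11}-u^\ell)^{-1}\,\rmd u\otimes e_{11}.
\]
As $\eta(e_{11})=e_{\ell\ell}$, Lemma~\ref{lem:imag} gives
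\begin{equation}\label{eq:imh2}
\lambda^{\ell-1}\Im h_N(\eps b)\to\Im\Phi(b),\qquad\Phi(b):=\frac1\pi\int_\R(u^\ell-b_{11})^{-1}\,\rmd u\otimes e_{\ell\ell}.
\end{equation}
The map $\Phi$ is homogeneous of degree $-1+1/\ell$.

{\bf The real part.} Put $y_N=N^{-(\ell+1)/2}$ and
\[
m_N(y)=\max\big\{(\sqrt Ny)^{-(\ell-1)/\ell},\ y^{1-\beta}\big\}.
\]
Both \eqref{eq:imh2} and Theorem~\ref{thm:local} hold for arbitrary sequences in their ranges. Together with \eqref{eq:hbounds}, they give a constant $R_0$ such that $\|\Im h_N(\rmi y)\|\le R_0m_N(y)$ whenever $N\ge R_0$, $0<y\le1$ and $y\notin[y_N/R_0,R_0y_N]$. Since $y\Im h_N(\rmi y)$ is increasing, the bound extends to the excluded interval with a larger constant.

For $R\ge1$ we have $m_N(Ry)\le R^{1-\beta}m_N(y)$. So integrating \eqref{eq:hbounds} gives $\|h_N(\rmi y)\|\le Cm_N(y)$ for $0<y\le1$. As $m_N(\eps)=\lambda^{1-\ell}$ for large $N$, we get
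\[
\limsup_N\lambda^{\ell-1}\|h_N(\rmi R\eps)\|\le CR^{1-\beta}.
\]
Lemma~\ref{lem:vitali}(2) now shows that $\lambda^{\ell-1}h_N(\eps b)\to\Phi(b)$.

Finally, let $\eps=N^{-\alpha-1/2}$ with $\alpha>\ell/2$. Then $\eps^{-1}\lambda^{1-\ell}=N^{(2-1/\ell)\alpha+1/2}$, and \eqref{eq:rho} gives $h_{\rho_N}\to t\Phi$. By the homogeneity of $\Phi$, the limit is Boolean strictly stable of index $2-1/\ell$. \qed

\end{document}
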